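# The transition boundary of label propagation in sparse, unbalanced and heterogeneous networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label propagation methods, such as the weighted inverse Laplacian (WIL) of Li, Ying, Yu and Jing, differ mainly in how they weight nodes and edges. We determine when the best local weighting can beat guessing in the partially labeled degree-corrected block model, with bounded average degree and a vanishing labeled ratio $\delta$. Let $b$ be the branching number of the network, $\lambda$ the correlation of the classes along an edge, and $\kappa\in(2,\infty]$ the tail exponent of the degrees. The transition boundary is
$$b\,\lambda^{4(1-1/\kappa)}=1 .$$
Below it, every convergent propagation with nonnegative local weights has vanishing advantage over guessing, even with $o(\log(1/\delta))$ scores per node. Above it, a single reweighted Laplacian keeps a constant advantage for every $\delta$. The boundary lies strictly above the Kesten–Stigum threshold $b\lambda^2=1$. For light-tailed degrees, deterministic weights of bounded radius, including those of WIL and personalized PageRank, fail at every signal-to-noise ratio. For balanced classes, the same boundary governs nonlinear message passing with a label-independent schedule and boundedly many broadcasts per node.

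**Keywords:** semi-supervised learning, label propagation, sparse networks, heterogeneous networks, phase transition.

## 1. Introduction

In network-based semi-supervised learning we observe a network and the classes of a few nodes, and predict the classes of the others. The standard approach spreads the known labels along the edges until the scores converge. Harmonic functions [22], the normalized Laplacian method [21], partially absorbing random walks [20] and personalized PageRank all work this way, with different weights.

Li, Ying, Yu and Jing [1] showed that the weights matter. They combined two degree normalizations into the WIL algorithm and analyzed it in the partially labeled degree-corrected block model (pDCBM). They also found that different normalizations have different transition boundaries. Their theory needs average degree at least of order $\log n$, and they left bounded degree open.

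We study bounded degree with few labels, and optimize over all local weightings at once. The natural benchmark is the Kesten–Stigum threshold $b\lambda^2=1$, above which an arbitrarily small labeled ratio suffices for local message passing [8, 16]. Can a good normalization bring label propagation to this benchmark? We show that none can, and we find the boundary that replaces it.

#### Unbalanced networks

Unequal class sizes bias the scores toward the larger class. We allow any encoding of the two labels and any local decision threshold, so the bias can be corrected. The boundary then depends on the class proportions only through $\lambda$.

#### Heterogeneous networks

The Kesten–Stigum threshold depends on the degree distribution only through $b$. The boundary of label propagation also depends on the tail exponent, because hubs can serve as relays. It moves from $b\lambda^4=1$ for light tails toward $b\lambda^2=1$ as $\kappa\downarrow2$.

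### 1.1. Our contributions

**Transition boundary.** Theorem 1 gives matching negative and positive results at $b\lambda^{4(1-1/\kappa)}=1$. Between this boundary and the Kesten–Stigum threshold, order $\log(1/\delta)$ scores per node are necessary and sufficient.

**Failure of degree normalization.** Theorem 2 shows that, for light-tailed degrees, deterministic weights of bounded radius never suffice. This holds however they are tuned to $\delta$ and however strong the community structure is.

**Nonlinear propagation.** Theorem 3 obtains the same boundary for messages with arbitrary content, when the classes are balanced and the number of broadcasts is limited.

### 1.2. Organization of the paper

Section 2 defines the methods, and Section 3 gives the model and the theorems. Section 4 discusses related work and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Methodology

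Let $G=(V,E)$ have $n$ nodes with classes $\sigma_i\in\{1,2\}$, observed on a set $L$. Fix numbers $y_1>y_2$. Put $Y_i=y_{\sigma_i}$ for $i\in L$ and $Y_i=0$ otherwise.

To allow randomization, each node carries an independent uniform *mark* in $[0,1]$. The *environment* consists of the graph, the set $L$ and the marks. It does not include the values of the labels. A quantity attached to a node $i$, or to $i$ and a neighbor, is *$r$-local* if it is an isomorphism-invariant measurable function of the environment within distance $r$ of $i$.

### 2.1. Propagation rules

**Algorithm 1** (propagation rule of radius $r$ with $m$ channels).

*Parameters:* $r$-local matrices $W_{ij}\in[0,\infty)^{m\times m}$ for $j=i$ or $j\sim i$; $r$-local vectors $\mathbf u_i,\mathbf a_i\in[0,\infty)^m$; $r$-local thresholds $t_i$; a precision $\epsilon_0>0$.

1. Starting from $X(0)=0$, iterate $X_i(T+1)=\sum_jW_{ij}X_j(T)+\mathbf u_iY_i$.
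2. Compute the scores $F_i=\mathbf a_i^\top X_i(T)$.
3. Predict $\hat\sigma_i=1$ if $F_i>t_i+\epsilon_0\xi_i$, and $\hat\sigma_i=2$ otherwise.

The $\xi_i$ are independent and uniform on $[-1,1]$, and they serve to break ties. A rule may depend arbitrarily on the labeled ratio and on the model parameters, but not on $n$. It is *plain* if it ignores the marks.

### 2.2. Rules from the regularization framework

Take local weights $w_{ij}=w_{ji}\ge0$ and $\mu_i>0$. A *weighted Laplacian rule* minimizes
$$\sum_{\{i,j\}\in E}w_{ij}(F_i-F_j)^2+\sum_i\mu_i(F_i-Y_i)^2. \tag{2.1}$$
With $w_i=\sum_jw_{ij}$, this is the one-channel rule with $W_{ij}=w_{ij}/(w_i+\mu_i)$, $\mathbf u_i=\mu_i/(w_i+\mu_i)$ and $\mathbf a_i=1$. Its score is the expected value of $Y$ at the point where a random walk stops.

Let $A$ be the adjacency matrix, $\hat D$ the degree matrix and $P=\hat D^{-1}A$. The WIL score is
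$$F=\rho\,(I-\alpha P)^{-1}Y+(1-\rho)\,\hat D(I-\alpha P)^{-1}\hat D^{-1}Y .$$
This is a plain rule with radius one and two channels. Personalized PageRank and the methods of [21, 22] are plain rules with one channel.

### 2.3. Interpretation of the boundary through information propagation

The following heuristic explains the exponent. Amplifying a weak signal takes many successive stages. A node with few channels can take part in few stages, so most stages must use a small fraction of the nodes.

An efficient stage collects information at hubs of degree $D$ from cells of radius $R$, and then sends it out again over distance $R$. Such hubs have density about $D^{-\kappa}$, so their cells fit into the network if $D^{1-\kappa}b^R\lesssim1$. Each hub hears from the previous stage along about $Db^R$ paths of length $2R$. For $D=b^{R/(\kappa-1)}$, the stage multiplies the signal-to-noise ratio by
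$$Db^R\lambda^{4R}=\big(b^{\kappa/(\kappa-1)}\lambda^4\big)^R .$$
Appendix A shows that this relay can be built and that no rule works below the resulting boundary.

## 3. Main Results

### 3.1. Generative model

Fix $d>0$, $\lambda\in(0,1)$ and positive proportions $\pi=(\pi_1,\pi_2)$. The sparse pDCBM is generated as follows.

- Draw classes $\sigma_i\sim\pi$ and popularities $\theta_i>0$, all independently. The $\theta_i$ have a common law with $\mathbb E\theta=1$.
- Join $i$ and $j$ independently with probability $\min(1,\theta_i\theta_jB_{\sigma_i\sigma_j})$, where
$$B_{kl}=\frac dn\Big(1-\lambda+\lambda\frac{\mathbf 1\{k=l\}}{\pi_k}\Big).$$
- Put each node in $L$ independently with probability $\delta$.

This is the general assortative two-class model with positive connection probabilities in which the classes have the same degree distribution. If their degree distributions differed, degrees alone would beat guessing. For balanced classes, $\lambda=(1-\beta)/(1+\beta)$, where $\beta$ is the out-in ratio of [1].

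We assume that either $\mathbb P(\theta>x)=x^{-\kappa+o(1)}$ with $2<\kappa<\infty$, or all moments of $\theta$ are finite. In the second case we set $\kappa=\infty$ and read expressions in $\kappa$ as limits. We also assume
$$b:=d\,\mathbb E\theta^2>1 .$$

The network converges locally to a Galton–Watson tree with root $o$, described in Appendix A. A rule is *convergent* if, on this tree and with $Y$ replaced by $\mathbf 1_L$, the iterates at the root are almost surely bounded. Its *advantage* is
$$\mathrm{Adv}=\lim_{T\to\infty}\lim_{n\to\infty}\big|\mathbb P(\hat\sigma_i=1\mid\sigma_i=1)-\mathbb P(\hat\sigma_i=1\mid\sigma_i=2)\big| .$$
Guessing has advantage zero, whatever the imbalance. Restricting to unlabeled nodes changes the advantage by $O(\delta)$.

If the row sums of $W$ are at most some $\alpha<1$ and $\mathbf u$ is bounded, as for WIL, the iteration converges uniformly in $n$. Then $\mathrm{Adv}$ is also the limiting advantage of the exact solution.

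### 3.2. Main results

Constants depend only on $d,\lambda,\pi$ and the law of $\theta$, unless stated otherwise.

**Theorem 1.**

*(a) If $b\lambda^{4(1-1/\kappa)}<1$, there is $c>0$ such that the following holds for all small $\delta$. Every convergent rule, of any radius and with $m\le c\log(1/\delta)$ channels, has $\mathrm{Adv}\le\delta^c$.*

*(b) If $b\lambda^{4(1-1/\kappa)}>1$, there is $c>0$ such that for every $\delta\in(0,1)$ some weighted Laplacian rule has $\mathrm{Adv}\ge c$.*

*(c) If $b\lambda^2>1$, there are $c,C>0$ such that for every $\delta\le1/2$ some convergent rule of radius one, with at most $C\log(1/\delta)$ channels, has $\mathrm{Adv}\ge c$.*

**Remark.** Regarding Theorem 1:

- Part (a) is uniform over rules. The radius may grow arbitrarily fast as $\delta\to0$, and the damping factor may tend to one arbitrarily fast.
- In a balanced homogeneous network with $d=16$, the Kesten–Stigum condition is $\beta<3/5$. The boundary for the best weighted Laplacian is $\beta=1/3$.
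- Part (c) adapts the known method of counting non-backtracking paths. We include it to show that the channel bound in (a) has the right order.

The weights in (b) have a radius that grows as $\delta\to0$. The next theorem treats the weights used in practice.

**Theorem 2.** *Suppose that $\kappa=\infty$, or more generally that $b\lambda^{2(\kappa-1)}<1$. For each $r$ there is $c=c(r)>0$ such that the following holds for all small $\delta$. Every convergent plain rule of radius $r$ with $m\le c\log(1/\delta)$ channels has $\mathrm{Adv}\le\delta^c$.*

In particular, for bounded popularities and any $d$ and $\lambda$ as above, the advantage of WIL tends to zero with $\delta$, uniformly in $\alpha$ and $\rho$. This is consistent with [1], whose error bound is informative only when $\delta^2d$ is large.

To state the nonlinear result, define a *broadcast scheme* as follows. There are finitely many rounds, and each node has a set of broadcast times that is a local function of the environment. At those times the node sends its neighbors an arbitrary message. The message may depend on its local environment, its label if it has one, and all messages received earlier. The final prediction uses the same data.

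The *cost* is the expected number of broadcasts by the root of the limit tree. The advantage is defined by the limit $n\to\infty$.

**Theorem 3.** *Let $\pi_1=\pi_2$.*

*(a) If $b\lambda^{4(1-1/\kappa)}<1$, there is $c>0$ such that, for all small $\delta$, every scheme of cost at most $c\log(1/\delta)$ has $\mathrm{Adv}\le\delta^c$.*

*(b) If $b\lambda^{4(1-1/\kappa)}>1$, there is $c>0$ such that, for every $\delta$, some scheme in which each node broadcasts at most once has $\mathrm{Adv}\ge c$.*

## 4. Related Works

PageRank and its generalizations have been analyzed on block models with growing degrees in [1, 4, 17, 18]. Banerjee, Deka and Olvera-Cravioto [5] treat PageRank on sparse directed block models. Ghandali [13] uses a signal-to-noise computation to identify PageRank as a walk count with suboptimal weights.

For bounded degree, Kanade, Mossel and Schramm [16] showed that few labels suffice above the Kesten–Stigum threshold. The closest work to ours is that of Cai, Liang and Rakhlin [8], who optimize the weights of linearized belief propagation and attain this threshold. Their algorithm runs a separate recursion, with separate weights, for each target node. Label propagation solves one system for all targets, and Theorem 1 measures the cost of that restriction. The Kesten–Stigum threshold also appears for degree-corrected models in [14] and for message passing with node features in [6]. We know of no earlier boundary for the class of all local weightings.

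On geometric graphs, Laplacian learning degenerates when labels are few [19], and reweighting repairs it [9]. Our results show how far such a repair can go on sparse block models.

Several tools below are classical. The second-moment calculation follows the tree reconstruction literature [11]. Lemma 5 is a form of path degeneracy for sparse graphs [12]. Passing information between two large cells resembles the sphere comparison of Abbe and Sandon [2]. The main new steps are Proposition 6, Lemma 7 and the relay construction in Section A.5.

## 5. Conclusion and discussion

With few labels, the best local weighting has transition boundary $b\lambda^{4(1-1/\kappa)}=1$, while degree normalization fails altogether for light tails. The weights that attain the boundary prove sharpness. They are not intended for practice, and the constant in Theorem 1(b) is small.

We have not treated the boundary case itself, signed weights, or more than two classes. It is also open whether Theorem 2 holds for all $\kappa>2$ without its extra condition, and whether it extends to nonquadratic regularizers such as the $p$-Laplacian.

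## Appendix A. Technical Proof

Let $\theta^*$ and $\theta^{**}$ have the law of $\theta$ biased by $\theta$ and by $\theta^2$, respectively. In the limit tree, the root has $\mathrm{Poi}(d\theta)$ children. Every other vertex has $\mathrm{Poi}(d\theta^*)$ children, with mean $b$. Marks and membership in $L$ are independent. We write $|x|$ for the depth of $x$ and use three standard facts.

**(F1)** Independently of the labeled set and the marks, open each edge with probability $\lambda$. The classes are obtained by giving each open cluster an independent class from $\pi$.

**(F2)** The average over nodes of a bounded local function of the environment and the classes converges in probability to its expectation at $o$ [14, 15]. The limit is unimodular, so an invariant property holding almost surely at $o$ holds almost surely at every vertex [3].

**(F3)** For nonnegative $f$,
$$\mathbb E\sum_{|x|=k}f=db^{k-1}\,\hat{\mathbb E}f .$$
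Under $\hat{\mathbb E}$, the tree consists of a path $v_0=o,\dots,v_k=x$ with independent side forests. Each of $v_1,\dots,v_{k-1}$ has $\mathrm{Poi}(d\theta^{**})$ side children, and each endpoint has $\mathrm{Poi}(d\theta^*)$. Every side child starts an independent $\mathrm{Poi}(d\theta^*)$ Galton–Watson tree.

Let $0<p<\kappa-2$. The number of side children of an interior path vertex has a finite $p$th moment. The number $N_t$ of vertices at depth $t$ in its side forest satisfies
$$\hat{\mathbb E}N_t^p\le C_pb^{pt}. \tag{A.1}$$
For $p\le1$, this is Jensen's inequality conditional on the number of side children. For $p>1$, use Minkowski's inequality and the following result of [7]: a supercritical Galton–Watson martingale is bounded in $L^p$ when the offspring law has a finite $p$th moment.

Set $k_0=\lfloor\log(1/\delta)/(2\log b)\rfloor$. Let $\mathcal A$ be the event that no labeled vertex has depth less than $k_0$. A first-moment bound gives
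$$\mathbb P(\mathcal A^c)\le C\sqrt\delta. \tag{A.2}$$

### A.1. Paths through small sets

Let $\mathcal E_1,\dots,\mathcal E_M$ be sets of directed edges. A path $(v_0,\dots,v_k)$ is *$\eta$-regular* if there are disjoint, possibly empty intervals $I_M<\dots<I_1$ of $\{1,\dots,k\}$ such that

- the intervals cover all but at most $\eta k$ indices, and
- $(v_{j-1},v_j)\in\mathcal E_i$ whenever $j\in I_i$.

For vertex sets $U_i$, we take $\mathcal E_i$ to be the edges pointing into $U_i$.

If $M\le\eta k$, the number of choices of intervals is at most $\binom{k+2M}{2M}\le e^{o_\eta(1)k}$. Here and below $o_\eta(1)\to0$ as $\eta\to0$, uniformly in $k$.

**Lemma 4.** *For every $\zeta\in(0,1)$ there is $\epsilon>0$ such that, with probability tending to one, every set $S$ of at most $3\epsilon n$ nodes spans at most $(1+\zeta)|S|$ edges.*

*Proof.* Fix $q\in(2,\kappa)$. With probability tending to one, $\sum_i\theta_i^q\le Cn$. Condition on such popularities and on the classes. The edges are then independent, with probabilities at most $C\theta_i\theta_j/n$.

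A minimal violating subgraph on $s$ vertices has minimum degree at least two. It has $s+f$ edges, with $\zeta s<f\le2s$. Write its degrees as $2+x_i$, so that $\sum x_i=2f$. Counting pairings of half-edges shows that at most $(2s+2f)^{s+f}/\prod x_i!$ graphs have given vertices and degrees. By the multinomial theorem, the expected number of minimal violating subgraphs with vertex set $S$ is at most
$$\Big(\frac{Cs}n\Big)^{s+f}\ \frac{(\sum_{i\in S}\theta_i)^{2f}}{(2f)!}\ \prod_{i\in S}\theta_i^2 .$$
Hölder's inequality gives $\sum_S\theta_i\le Cs(n/s)^{1/q}$. Also,
$$\frac{(Cs)^{2f}}{(2f)!}\le e^{Cs},\qquad\sum_{|S|=s}\prod_{i\in S}\theta_i^2\le\Big(\frac{Cn}s\Big)^s .$$
The expected number over all $S$ of size $s$ is thus at most $[C(s/n)^{\zeta(1-2/q)}]^s$. For small $\epsilon$, the sum over $1\le s\le3\epsilon n$ tends to zero by dominated convergence. ∎

A *parent map* $\varphi$ assigns a neighbor to some of the vertices of a graph. An edge $\{u,v\}$ is *free* if neither $\varphi(u)=v$ nor $\varphi(v)=u$.

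**Lemma 5.** *Let $\ell\ge1$ and $\zeta=1/(6\ell+3)$. Suppose that every subgraph of a finite graph has at most $1+\zeta$ times as many edges as vertices. Then the graph has a parent map such that any two free edges on a path are separated by at least $\ell$ edges.*

*Proof.* We use induction on the number of vertices. An isolated vertex can be deleted. A leaf can be pointed to its neighbor and deleted. A component that is a cycle can be oriented cyclically and deleted.

Suppose none of these applies. Suppressing the vertices of degree two gives a multigraph of minimum degree at least three, with the same excess of edges over vertices. It therefore has at most $3\zeta|V|\le3\zeta|E|$ edges. One of them represents at least $2\ell+1$ original edges, so the graph has $2\ell$ consecutive vertices of degree two.

Leave the middle edge of this thread free, and point its $2\ell$ vertices away from that edge. Delete them and apply induction. The new free edge is separated from all others by at least $\ell$ edges. A subpath between two consecutive old free edges cannot enter the thread, since it would then cross the new free edge. So it lies in the smaller graph. ∎

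A *factor set* is a vertex set of the limit tree, chosen from the environment by a measurable isomorphism-invariant rule that does not use the root.

**Proposition 6.** *Let $\gamma>b^{\kappa/(2\kappa-2)}$. There are $\eta,\epsilon,C>0$ with the following property. If $U_1,\dots,U_M$ are factor sets with $\mathbb P(o\in U_i)\le\epsilon$ and $k\ge M/\eta$, then the expected number of $\eta$-regular paths of length $k$ from $o$ is at most $C\gamma^k$.*

*Proof.* Choose $0<p<\kappa-2$ with $b^{(p+2)/(2p+2)}<\gamma$. For a small $\eta$, put $\ell=\lceil1/\eta\rceil$ and take $\epsilon$ from Lemma 4 with $\zeta=1/(6\ell+3)$.

*Step 1: passage to the finite network.* By martingale convergence and (F2), the indicators of the $U_i$ are almost sure limits, at every vertex, of indicators of local sets. By Fatou's lemma, it suffices to treat local sets of density at most $2\epsilon$.

By monotone convergence, it also suffices to count *tame* paths, with a bound independent of $D$. These are paths whose starting vertex has a radius-$2k$ ball that is a tree with degrees at most $D$. The number of tame regular paths from a vertex is a bounded local function, so we may count them in $G$ and divide by $n$.

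With probability tending to one, $|U_i|\le3\epsilon n$ for all $i$ and the conclusion of Lemma 4 holds. Lemma 5 then supplies a parent map $\varphi_i$ for each induced graph $G[U_i]$.

*Step 2: patterns.* Given a regular path, divide $\{1,\dots,k-1\}$ into pieces. Each uncovered index is a piece, and each $I_i$ is cut at the edges that are free for $\varphi_i$. There are at most $\eta k+k/\ell+2M\le4\eta k$ pieces.

Within a piece $[f,l]\subset I_i$, a step from a parent to its child cannot be followed by a step to a parent, since that would backtrack. Hence there is a peak $z\in[f,l]$ such that
$$v_{j+1}=\varphi_i(v_j)\quad(f\le j<z),\qquad v_{j-1}=\varphi_i(v_j)\quad(z<j\le l).$$
A singleton piece is its own peak. The intervals, pieces and peaks form a *pattern*, and there are at most $e^{o_\eta(1)k}$ patterns.

*Step 3: counting in both directions.* Fix a pattern, and let $\mathcal R$ be the set of tame paths following it. For any path and each piece, define two counts:

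- $Z^+$ is the number of non-backtracking continuations of $(v_{z-1},v_z)$ by $l+1-z$ steps;
- $Z^-$ is the number of non-backtracking continuations of $(v_{z+1},v_z)$ by $z-f+1$ steps.

Given a path in $\mathcal R$ up to $v_f$, the parent map determines it up to $v_z$. This determines $Z^+$, and there are at most $Z^+$ ways to continue to $v_{l+1}$. Summing piece by piece, and then doing the same in reverse, gives
$$\sum_{\mathcal R}\prod_{\text{pieces}}\frac1{Z^+}\le2|E|,\qquad\sum_{\mathcal R}\prod_{\text{pieces}}\frac1{Z^-}\le2|E| .$$
Hölder's inequality with weights $\frac p{2p+2},\frac p{2p+2},\frac1{p+1}$ now gives
$$|\mathcal R|\le(2|E|)^{\frac p{p+1}}\Big(\sum_{\text{tame paths}}\ \prod_{\text{pieces}}(Z^+Z^-)^{p/2}\Big)^{\frac1{p+1}}. \tag{A.3}$$

*Step 4: the moment.* The last sum does not involve the sets $U_i$. Divided by $n$, it converges to a limit bounded by
$$db^{k-1}\,\hat{\mathbb E}\prod_{\text{pieces}}(Z^+Z^-)^{p/2}.$$
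For the piece $[f,l]$, the count $Z^+$ equals one plus the sum, over $z\le j\le l$, of the number of vertices at depth $l+1-j$ in the side forest of $v_j$. The count $Z^-$ has the mirrored expression. Different pieces therefore use disjoint side forests and are independent.

By (A.1), with subadditivity of $x^p$ for $p\le1$ or Minkowski's inequality for $p>1$,
$$\hat{\mathbb E}(Z^+)^p\le Cb^{p(l+1-z)},\qquad\hat{\mathbb E}(Z^-)^p\le Cb^{p(z-f+1)} .$$
Cauchy–Schwarz within each piece bounds the expected product by $C^{4\eta k}b^{pk/2}$.

Since $\mathbb E\,2|E|\le dn$, we may take expectations in (A.3) by Hölder's inequality and sum over patterns. The resulting bound per node is
$$Ce^{o_\eta(1)k}\,b^{k(p+2)/(2p+2)}.$$
For small $\eta$ this is at most $C\gamma^k$. ∎

### A.2. The signal of a convergent rule follows regular paths

Expanding Algorithm 1 as a sum over walks gives
$$F_o=\sum_{x\in L}H(x)Y_x,$$
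where $H\ge0$ is summable and determined by the environment. The advantage equals that of this score on the tree, by (F2) and the continuous tie-breaking noise. Define the *signal* by
$$S(H)=\sum_xH(x)\lambda^{|x|}.$$

We will also need *thinned* kernels. Retain each vertex independently with some fixed probability, and set $\mathbf u_x=0$ at the other vertices. This restricts $H$ to the retained vertices. Throughout Sections A.2 and A.3, $H$ may be thinned, and the retention indicators are part of the environment.

For a directed edge $e=(u,v)$, let $\mathcal T_e$ be the component of $v$ after deleting $e$. For a channel $s$, let $H_{e,s}(x)$ be the total weight of walks that start at $(v,s)$, stay in $\mathcal T_e$ and end at $x\in L$. The weight includes the final factor from $\mathbf u_x$. Put
$$S_1(e,s)=\sum_xH_{e,s}(x),\qquad S_\lambda(e,s)=\sum_xH_{e,s}(x)\lambda^{\operatorname{dist}(v,x)} .$$
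Convergence makes both sums finite. When they are positive, define
$$h(e,s)=\frac{S_1(e,s)}{S_\lambda(e,s)}\ge1,\qquad\operatorname{lev}(e,s)=\lfloor\log h(e,s)\rfloor .$$
Otherwise $(e,s)$ has no level.

Partition $\{0,1,\dots\}$ into consecutive blocks, numbered $1,\dots,M$ in increasing order. The *interior* of a finite block is the block without its top element. The last block is infinite and is its own interior. Let $\mathcal E_i$ consist of the directed edges having some channel with level in the interior of block $i$.

**Lemma 7.** *There is $C_1=C_1(\lambda)$ such that, on $\mathcal A$ and for every $\eta>0$,*
$$\sum_{x:\ \text{the path to }x\text{ is not }\eta\text{-regular}}H(x)\lambda^{|x|}\le C_1^M\lambda^{\eta k_0/2}\,S(H).$$

*Proof.* Fix the environment and assume $S(H)>0$. Let $e'=(v,w)$ continue $e=(u,v)$, with $w\ne u$. Splitting each walk after its last crossing of $e'$ gives
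$$H_{e,s}(x)=\sum_{s'}K(e,s;e',s')H_{e',s'}(x),\qquad x\in\mathcal T_{e'},$$
with nonnegative coefficients independent of $x$. We omit states without a level. The same decomposition holds for $H$ at the root.

Define a Markov chain that moves away from $o$. From $(e,s)$ it moves to $(e',s')$ with probability
$$\lambda K(e,s;e',s')\,\frac{S_\lambda(e',s')}{S_\lambda(e,s)},$$
and it stops with the remaining probability $H_{e,s}(v)/S_\lambda(e,s)$. Its first step is defined in the same way from $H$ and $S(H)$. The probability of stopping at $x$ is $H(x)\lambda^{|x|}/S(H)$. Moreover,
$$\mathbb E\big[h(\text{next state});\ \text{no stop}\mid(e,s)\big]=\frac{\lambda\sum_{e',s'}K(e,s;e',s')S_1(e',s')}{S_\lambda(e,s)}\le\lambda h(e,s). \tag{A.4}$$

Let phase $i$ consist of the steps at which the smallest block visited so far is block $i$. Suppose this block has top element $a$. At the start of the phase, $h<e^{a+1}$. By (A.4) and Markov's inequality, the conditional probability of a level at least $a$ exactly $t$ steps later is at most $e\lambda^t$.

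Let $\tau_i$ count the steps of phase $i$ up to and including its last step with level at least $a$. Put $\tau_i=0$ if there is no such step, no such phase, or no top element. Given the history at the start of the phase,
$$\mathbb P(\tau_i>t)\le\frac{e\lambda^t}{1-\lambda}.$$
Hence the conditional expectation of $\lambda^{-\tau_i/2}$ is at most some $C_1$. Each $\tau_i$ is known when the next phase starts, so
$$\mathbb E\,\lambda^{-\sum_i\tau_i/2}\le C_1^M .$$

After its first $\tau_i$ steps, phase $i$ stays in the interior of block $i$. On $\mathcal A$ the chain makes at least $k_0$ steps. Its path is therefore $\eta$-regular unless $\sum_i\tau_i>\eta k_0$. Markov's inequality finishes the proof. ∎

We always choose the blocks from a finite measure $\nu$ on the levels and a number $\epsilon>0$. Each block ends as soon as its mass exceeds $\epsilon$. Then
$$\nu(\text{each interior})\le\epsilon,\qquad M\le1+\|\nu\|/\epsilon, \tag{A.5}$$
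where $\|\nu\|$ is the total mass.

### A.3. The signal is small

For rules of bounded radius, there are fewer regular paths than Proposition 6 allows.

**Lemma 8.** *Fix $r$ and $\gamma>b^{1/(\kappa-1)}$. There are $\eta,C>0$ with the following property. For every convergent plain rule of radius $r$, possibly thinned, one can choose $M\le Cm$ blocks so that, for $k\ge M/\eta$, the expected number of $\eta$-regular paths of length $k$ from $o$ is at most $C\gamma^k$.*

*Proof.* Choose $0<p<\kappa-2$ with $b^{1/(p+1)}<\gamma$.

For $e=(u,v)$, let $\omega_e$ be the radius-$r$ ball around $u$ in the complement of $\mathcal T_e$, together with its labeled set. Then $\operatorname{lev}(e,s)=f(\mathcal T_e,\omega_e,s)$ for a partially defined measurable function $f$. Here $\mathcal T_e$ carries its environment. The set $\Omega_D$ of such balls with all degrees at most $D$ is finite.

On a path of length $k$, call $j$ *heavy* if $\omega_{(v_{j-1},v_j)}\notin\Omega_D$. Under (F3), this has probability at most $q_D$, uniformly in $j$ and $k$, where $q_D\to0$ as $D\to\infty$. These events are independent within each residue class modulo $r+1$. The expected number of paths with more than $\eta k$ heavy indices is thus at most
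$$db^{k-1}2^kq_D^{\eta k/(r+1)} .$$
Given $\eta$, fix $D$ so that this is at most $d$.

Let $\mathcal T^*$ be a $\mathrm{Poi}(d\theta^*)$ Galton–Watson tree with its environment. Choose the blocks by (A.5), using
$$\nu(a)=\sum_{\omega\in\Omega_D}\sum_{s\le m}\mathbb P\big(f(\mathcal T^*,\omega,s)=a\big).$$
This measure has mass at most $m|\Omega_D|$. Say that a non-root vertex has *type $i$* if its subtree of descendants gives a level in the interior of block $i$, for some $\omega\in\Omega_D$ and some $s$. This event depends only on that subtree and has probability at most $\epsilon$. Give every vertex type $0$ as well.

A regular path with at most $\eta k$ heavy indices has a sequence of types $i(1),\dots,i(k)$ with at most $2\eta k$ zeros. There are at most $e^{o_\eta(1)k}$ sequences to consider. Fix one. For $2\le j\le k$, let $Z_j$ be one plus the number of side children of $v_{j-1}$ having type $i(j)$.

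The sum of $\prod_jZ_j^{-1}$ over paths with the prescribed types is at most $\deg(o)$. Under (F3), the $Z_j$ are independent and $\hat{\mathbb E}Z_j^p\le C$. If $i(j)\ne0$ and $\epsilon$ is small, dominated convergence improves this to $\hat{\mathbb E}Z_j^p\le1+\eta$. By Hölder's inequality, the expected number of paths with these types is at most
$$d^{\frac p{p+1}}\big(db^{k-1}C^{2\eta k}(1+\eta)^k\big)^{\frac1{p+1}} .$$
Sum over the sequences and take $\eta$ small. ∎

**Proposition 9.** *Under the assumptions of Theorem 1(a) or of Theorem 2, there is $c_1>0$ such that the following holds for small $\delta$. Every rule in question with $m\le c_1\log(1/\delta)$, thinned or not, satisfies*
$$\mathbb P\big(S(H)>\delta^{c_1}\|H\|_2\big)\le\delta^{c_1}.$$

*Proof.* In either case the assumption lets us choose $\gamma$, as in Proposition 6 or Lemma 8 respectively, with $\lambda^2\gamma<1$.

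For Theorem 2, use the blocks of Lemma 8. For Theorem 1(a), take $\eta,\epsilon$ from Proposition 6 and apply (A.5) to
$$\nu(a)=\mathbb E\,\#\{(u,s):u\sim o,\ \operatorname{lev}((u,o),s)=a\}.$$
This measure has mass at most $md$. The heads of the edges in $\mathcal E_i$ form a factor set of density at most $\epsilon$, so Proposition 6 applies.

In both cases $M\le Cm$. For small $c_1$ and $\delta$, we have $M\le\eta k_0$ and $C_1^M\lambda^{\eta k_0/2}\le1/2$. Let $Q$ be the sum of $\lambda^{2|x|}$ over the endpoints $x$ of regular paths from $o$ of length at least $k_0$. Then
$$\mathbb EQ\le C(\lambda^2\gamma)^{k_0}\le\delta^{c'}$$
for some $c'>0$. On $\mathcal A$, Lemma 7 and Cauchy–Schwarz give $S(H)\le2\|H\|_2\sqrt Q$. Markov's inequality and (A.2) finish the proof, after decreasing $c_1$. ∎

### A.4. Proof of Theorems 1(a) and 2

A few large coefficients could dominate $\|H\|_2$ while the smaller ones determine the prediction. We first remove this possibility.

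Rescale so that $y_1-y_2=1$, and let $J$ be a large integer. Couple the two values of $\sigma_o$ through (F1), changing only the class of the root cluster $\mathcal C_o$. The two scores satisfy
$$F^{(1)}-F^{(2)}=\sum_{x\in\mathcal C_o}H(x).$$
Work on $\mathcal A$. If $H$ has at most $J$ nonzero entries, the scores differ with conditional probability at most $J\lambda^{k_0}$.

Otherwise, by continuity, choose $R>0$ with
$$\sum_x\min(H(x)/R,1)^2=J .$$
The set $\mathcal B=\{x:H(x)>R\}$ has at most $J$ elements. The restriction $H'$ of $H$ to its complement satisfies $\|H'\|_2\le R\sqrt J$. We claim that
$$\mathbb P\big(S(H')>4J\delta^{c_1}R\big)\le8J\delta^{c_1}, \tag{A.6}$$
where the event includes being in this second case.

To prove this, color the vertices independently and uniformly with $4J$ colors. The restriction $H_a$ of $H$ to color $a$ is a thinned kernel. By Proposition 9, all colors satisfy $S(H_a)\le\delta^{c_1}\|H_a\|_2$, except with probability $4J\delta^{c_1}$.

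Given the environment, each $x\notin\mathcal B$ shares a color with $\mathcal B$ with probability at most $1/4$. So with conditional probability at least $1/2$, the colors absent from $\mathcal B$ carry at least half of $S(H')$. When both events occur,
$$\tfrac12S(H')\le\delta^{c_1}\sqrt{4J}\,\|H'\|_2\le2J\delta^{c_1}R .$$
This proves (A.6).

Outside the event in (A.6), a union bound over $\mathcal B$ and Markov's inequality give
$$\mathbb P\big(F^{(1)}-F^{(2)}>R\mid\text{environment}\big)\le J\lambda^{k_0}+4J\delta^{c_1}. \tag{A.7}$$

It remains to show that $F^{(2)}$ is unlikely to lie within $R$ of the threshold. We use Esseen's inequality [10]. For independent $\mathrm{Bernoulli}(\pi_1)$ variables $\beta_i$ and summable $w_i\ge0$, it states that
$$\sup_t\mathbb P\Big(\sum_iw_i\beta_i\in[t,t+R]\Big)\le C\Big(\pi_1\pi_2\sum_i\min(w_i/R,1)^2\Big)^{-1/2}.$$
Given the environment and the open edges, $F^{(2)}$ is a constant plus such a sum. The $w_i$ are the $H$-masses of the clusters other than $\mathcal C_o$.

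Vertices whose parent edges are closed lie in distinct non-root clusters. Hence
$$\sum_i\min(w_i/R,1)^2\ge\sum_{x:\ \text{parent edge closed}}\min(H(x)/R,1)^2 .$$
The right side has mean $(1-\lambda)J$ and variance at most $J$. By Chebyshev's and Esseen's inequalities, any interval of length $R$ contains $F^{(2)}$ with conditional probability at most $CJ^{-1/2}$.

Combining this with (A.2), (A.6) and (A.7),
$$\mathrm{Adv}\le C\big(\sqrt\delta+J\lambda^{k_0}+J\delta^{c_1}+J^{-1/2}\big).$$
Take $J$ to be a sufficiently small power of $1/\delta$. ∎

### A.5. Proof of Theorem 1(b) and (c)

Take $y_1=\pi_2$ and $y_2=-\pi_1$.

Call a path $v_0=o,\dots,v_k$ *admissible* if each $v_j$ passes a prescribed test involving its degree and the marks of $v_0,\dots,v_j$. We require that the joint law of the degree of $v_j$ and the outcome of its test not depend on the earlier marks.

For $j<k$, let $g_j=\mathbb E[\text{number of children of }v_j;\ v_j\text{ passes}]$, and let $\Delta_j$ bound the number of children when $v_j$ passes. Let $g_k$ be the probability that $v_k$ passes, and set $\Delta_k=1/\delta$. Put
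$$\Gamma=g_0\cdots g_k,\qquad\mathcal V=\sum_{j=0}^k\frac{\Delta_j}{\lambda^{2j}g_0\cdots g_j}.$$
The expected number of admissible paths is $\Gamma$.

**Lemma 10.** *Let $\mathcal P$ be a set of admissible paths, determined by the tree and the marks, with $\mathbb E|\mathcal P|\ge\Gamma/2$. Put $X=(\delta\lambda^k\Gamma)^{-1}\sum_{\mathcal P}Y_{v_k}$. There is a number $t$, not an atom of $X$, such that*
$$\mathbb P(X>t\mid\sigma_o=1)-\mathbb P(X>t\mid\sigma_o=2)\ge\frac{\min(\pi_1,\pi_2)}{64\,\mathcal V}.$$

*Proof.* By (F1), the two conditional means of $X$ differ by at least $1/2$.

The expected number of ordered pairs of admissible paths that separate at $v_j$, $j<k$, is at most $\Gamma^2\Delta_j/(g_0\cdots g_j)$. For such a pair, the product of the two endpoint labels has mean $\pi_1\pi_2\delta^2\lambda^{2(k-j)}\ge0$. For a single path, $\mathbb EY_{v_k}^2=\pi_1\pi_2\delta$. All these terms are nonnegative, so passing to the subset $\mathcal P$ gives $\mathbb EX^2\le\mathcal V$.

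The integral over $t$ of the difference in the statement is the difference of the means. Let $R=8\mathcal V/\min(\pi_1,\pi_2)$. The range $|t|>R$ contributes at most $1/4$ in absolute value, because $(|X|-R)_+\le X^2/R$. The integrand is therefore at least $1/(8R)$ on a set of positive measure. This set contains a non-atom. ∎

*Proof of Theorem 1(c).* Use the marks to color the vertices with $q$ colors. Require that $v_0,\dots,v_{k-1}$ have degree at most $D$, and that $v_{j+1}$ and $v_{j-1}$ have different colors. Here $v_{-1}$ is assigned a fixed color. Walks satisfying this condition cannot backtrack.

The sum of $Y_{v_k}$ over admissible paths is computed by a radius-one rule with $q(k+1)$ channels. A channel records the step number and the color of the preceding vertex. The iteration is constant after $k+1$ steps, so the rule is convergent.

For large $D$ and $q$, the common value of $g_1,\dots,g_{k-1}$ exceeds $\lambda^{-2}$. Taking $k=\lceil C\log(1/\delta)\rceil$ makes $\mathcal V$ bounded. Apply Lemma 10 and take $\epsilon_0$ small. ∎

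*Proof of Theorem 1(b).* We first construct one local assignment of positions that serves all roots. We then realize it with symmetric weights.

*Step 1: centers.* Let $\chi=\log b/(\kappa-1)$. The hypothesis says that
$$\chi+\log b+4\log\lambda>0 .$$
Let $N\sim\mathrm{Poi}(d\theta)$. If $\kappa<\infty$, Poisson concentration gives $\mathbb P(N\ge x)=x^{-\kappa+o(1)}$. We can therefore choose finite sets $\mathcal D_\ell$ of integers at least two, with all elements of size $e^{\chi\ell+o(\ell)}$, such that
$$\mathbb P(N\in\mathcal D_\ell)=e^{-\kappa\chi\ell+o(\ell)} .$$
If $\kappa=\infty$, take $\mathcal D_\ell=\{2\}$.

From each mark extract a fair bit and an independent tag in $\{0,1,\dots\}$. The probability of tag $\ell$ is proportional to $e^{-\eta\ell}$ if $\kappa<\infty$, and to $b^{-\ell}e^{-\eta\ell}$ if $\kappa=\infty$.

For $\ell_0\le\ell\le\ell_1$, an *$\ell$-center* is a vertex with tag $\ell$ and degree in $\mathcal D_\ell$. Non-root degrees are size-biased. So in both cases a non-root vertex is an $\ell$-center with probability
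$$p_\ell=b^{-\ell}e^{-\eta\ell+o(\ell)}. \tag{A.8}$$
A vertex is *ordinary* if its tag is below $\ell_0$ and its degree is at most $D$. For a non-root vertex, let $b_0=\mathbb E[\text{number of children};\ \text{ordinary}]$. Choose $\eta$ small and $D$ large so that, for all large $\ell_0$,
$$c_2:=\chi-\eta-\log b+2\log b_0+4\log\lambda>0 .$$
We fix $\ell_0$ in Step 3, independently of $\delta$.

*Step 2: admissible paths.* Put
$$k_{\ell_0}=0,\qquad k_{\ell+1}=k_\ell+2\ell+2,\qquad k=k_{\ell_1}+\ell_1 .$$
A path is admissible if each $v_{k_\ell}$ is an $\ell$-center and all its other vertices are ordinary. In addition, a vertex just after a center must have bit $0$, and a vertex just before a center must have bit $1$.

By (A.8), for $\ell_0<\ell<\ell_1$,
$$\prod_{k_\ell\le j<k_{\ell+1}}\lambda^2g_j=\lambda^{4\ell+4}\,e^{\chi\ell+o(\ell)}p_\ell\,\frac{b_0^{2\ell+1}}4=e^{c_2\ell+o(\ell)} .$$
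Within stage $\ell$, the degree bounds and the reciprocals of partial products are at most $e^{C\ell}$. The first stage contributes a constant. Consequently,
$$\mathcal V\le C\sum_{\ell\ge\ell_0}e^{C\ell-c\ell^2}+C\delta^{-1}e^{C\ell_1-c\ell_1^2}.$$
Choosing $\ell_1$ large in terms of $\delta$ bounds $\mathcal V$ independently of $\delta$.

*Step 3: positions.* An $\ell$-center $z$ *claims* a vertex $v\ne z$ if their distance is at most $\ell$ and all vertices of the connecting path, other than $z$, are ordinary. It *owns* $v$ if, in addition, no other center with tag at least $\ell$ claims $v$. A vertex has at most one owner.

Give each $\ell$-center $z$ the position $k_\ell$. Suppose $z$ owns $v$, at distance $j$. If the neighbor of $z$ toward $v$ has bit $0$, give $v$ the position $k_\ell+j$. Otherwise give it the position $k_\ell-j$. Discard negative positions. In a finite network, also discard the position of any vertex whose radius-$(\ell_1+1)$ ball contains a cycle. Positions are local and do not refer to the root.

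Let $\mathcal P$ be the set of paths from $o$ with positions $0,1,\dots,k$. All of them are admissible.

Conversely, take an admissible path and consider the run of ordinary vertices following its $\ell$-center. Call this run *disturbed* if, for some $\ell'\ge\ell$, a subtree started by one of its side children has an $\ell'$-center in its first $\ell'$ generations.

If no run is disturbed, then $v_j$ has position $j$ for every $j$. Indeed, claims cannot pass through centers, and consecutive centers on the path claim disjoint portions of it. Any other competing claim would disturb the run.

A run has at most $2\ell+1$ vertices, each with at most $D$ side children. Under (F3), conditioning on admissibility does not affect the subtrees of these children. By (A.8), the conditional probability that some run is disturbed is at most
$$C\sum_{\ell\ge\ell_0}(2\ell+1)D\sum_{\ell'\ge\ell}b^{\ell'}p_{\ell'} .$$
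Fix $\ell_0$ so large that this is at most $1/2$. Then $\mathbb E|\mathcal P|\ge\Gamma/2$. Lemma 10 gives a threshold $t$ with advantage bounded below independently of $\delta$.

*Step 4: the Laplacian.* Let $\mathcal N(v)$ count the paths from $v$ to position $k$ along which the position increases by one at each step. Fix $\Lambda>1$. For adjacent $u,v$ with positions $j$ and $j+1$, set
$$w_{uv}=w_{vu}=\Lambda^j\mathcal N(v),$$
and give all other edges weight zero. Set $\mu_v=\Lambda(1+w_v)$ at position $k$, and $\mu_v=(1+w_v)/\Lambda$ elsewhere. These weights are local. The resulting rule (2.1) has row sums at most $\Lambda/(\Lambda+1)$.

Let $\Lambda\to\infty$. From a vertex $u$ with position $j<k$ and $\mathcal N(u)>0$, the walk moves to a neighbor $v$ at position $j+1$ with limiting probability $\mathcal N(v)/\mathcal N(u)$. At position $k$ it stops with probability tending to one. Since $Y$ is bounded,
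$$F_o\longrightarrow\frac1{|\mathcal P|}\sum_{\mathcal P}Y_{v_k}\qquad\text{whenever }\mathcal P\ne\emptyset .$$
On this event use the local threshold $t_o=t\delta\lambda^k\Gamma/|\mathcal P|$. Otherwise use $t_o=\pm2$, chosen to reproduce the decision $\mathbf 1\{0>t\}$.

Since $t$ is not an atom of $X$, the probability that the prediction differs from the one given by $\mathbf 1\{X>t\}$ tends to zero as $\Lambda\to\infty$ and $\epsilon_0\to0$. Some finite $\Lambda$ and positive $\epsilon_0$ therefore retain half of the advantage. ∎

## Appendix B. Extension to nonlinear messages

*Proof of Theorem 3.* For (b), use the positions of Section A.5. A vertex at position $j\ge1$ broadcasts in round $k+1-j$. It sends $Y_v$ if $j=k$, and otherwise the sum of the messages it received in the preceding round. A root at position $0$ thus obtains $\sum_{\mathcal P}Y_{v_k}$, and Lemma 10 applies.

For (a), take $\gamma,\eta,\epsilon$ from Proposition 6 with $\lambda^2\gamma<1$. Let $\nu(t)$ be the probability that $o$ broadcasts in round $t$, so that $\|\nu\|$ is the cost. Divide the rounds into $M$ blocks by (A.5). Let $U_i$ be the set of vertices that broadcast during the interior of block $i$. These are factor sets of density at most $\epsilon$.

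Given the environment, the prediction at $o$ depends only on the labels in a finite set $\mathcal I$. This set consists of the labeled vertices that can reach $o$ through a sequence of broadcasts at increasing times.

Let $v_0=o,\dots,v_k=x$ be the path to some $x\in\mathcal I$. In such a sequence, take the first crossing from $v_j$ to $v_{j-1}$. This gives a broadcast time for each $v_j$, strictly decreasing in $j$. The top element of each block occurs at most once among these times, so the path is $\eta$-regular whenever $M\le\eta k$.

If the cost is at most $c\log(1/\delta)$ with $c$ and $\delta$ small, then $M\le\eta k_0$. Proposition 6 gives
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{x\in\mathcal I}\lambda^{2|x|}\Big]\le C(\lambda^2\gamma)^{k_0}.$$

For balanced classes on any tree, and any finite vertex set $\mathcal I$, Evans, Kenyon, Peres and Schulman [11] proved the mutual information bound
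$$I(\sigma_o;\sigma_{\mathcal I})\le\sum_{x\in\mathcal I}I(\sigma_o;\sigma_x)\le\sum_{x\in\mathcal I}\lambda^{2|x|}.$$
Apply it conditionally on the environment. Pinsker's inequality, Jensen's inequality and (A.2) give
$$\mathrm{Adv}\le C\sqrt\delta+C(\lambda^2\gamma)^{k_0/2}.$$
This is at most $\delta^c$ for small $c$ and $\delta$. ∎
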